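# Linear Model Predictive Control with Two Constraint Sets: A Tight Tail Set Can Replace a Long Constraint Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** Heterogeneously constrained Model Predictive Control (MPC) keeps its first $m$ predicted states in a safe set $\mathcal X_1$ and the later ones in a larger tail set $\mathcal X_2$. We ask whether the tail set secures anything that a longer, fixed $m$ cannot. We consider linear systems with positive definite quadratic cost and a compact convex input set. The safe set is convex, contractive and bounded modulo a subspace, and each of its states can be steered safely to the origin. We prove that there is a constant $\gamma$ with the following property. If $\mathcal X_2\subseteq\beta\mathcal X_1$ is closed and convex and $\alpha=1-\gamma(\beta-1)>0$, then every $m\ge1$ stabilizes all of $\mathcal X_1$ at no more than $1/\alpha$ times the optimal safe cost. This holds for an infinite prediction horizon, and up to an arbitrarily small loss for a finite one that grows linearly with the optimal cost. Cost controllability is not assumed. The restriction on $\beta$ cannot be dropped: for a chain of $r\ge3$ integrators with infinite prediction horizon and sufficiently loose tail constraints, the constraint horizon needed at distance $L$ grows like $L^{1/r}$. The constants are not computed explicitly.

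## I. Introduction

Model Predictive Control (MPC) applies only the beginning of each plan, so it is tempting to treat the rest of the plan less strictly. Closed-loop suboptimality analysis measures what such a shortcut costs.

For MPC without terminal ingredients, stability was obtained in [1] from controllability and detectability conditions. Relaxed Dynamic Programming (RDP) gave performance bounds in [2], which were sharpened in [3] and extended to general terminal costs in [4]. Bounds under model mismatch that are uniform in the horizon appear in [5]. The global performance bounds in [2]–[5] rely on cost controllability, a linear bound on the optimal cost in terms of the stage cost or of a detectable state measure. This fails for a vehicle with quadratic cost and bounded velocity, acceleration or jerk. One then works on bounded sets, with a horizon that grows with the set [6].

A separate constraint horizon was introduced in [7], where the safe set is enforced on the first predictions only. The heterogeneously constrained MPC (HC-MPC) of [8] adds a second, larger set for the remaining predictions. Its explicit certificate assumes cost controllability and improves geometrically with the constraint horizon. From that viewpoint the second set appears to affect only constants, so that a few more safe steps could replace it. We ask whether this is so: *how much larger than the safe set may the tail set be, and can a fixed constraint horizon compensate for a tail set that is too large?*

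Bounded control theory provides the closest background. Stabilizable systems without exponentially unstable modes can be globally stabilized by specially constructed bounded feedbacks [9], [10]. Saturated linear feedback fails for three or more integrators [11], [12]. The effect of parameter errors on nominally time-optimal relay laws was studied in [13], which is the nearest antecedent of our instability result that we know. These works do not treat a controller whose tail solves a constrained quadratic problem with a different constraint set.

We make three contributions, all for linear dynamics, quadratic costs and convex sets. First, for contractive safe sets that are bounded modulo a subspace and safely null controllable, we establish a margin of enlargement that is independent of the initial state. Within it, one constrained step gives stability on the whole safe set and a uniform cost ratio, provided the prediction horizon is long enough. Jordan blocks of any size on the unit circle are allowed. The main tool is a bound on Lagrange multipliers that is uniform along the horizon. Second, we show that the pointwise RDP inequality used in [2], [7], [8] cannot give this result, and that the first-order loss in our certificate is unavoidable. Third, for three or more integrators with loose tail constraints and infinite prediction horizon, we find the exact order of the required constraint horizon. It is unbounded in the initial distance, which separates the formulation of [8] from that of [7].

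Section II states the problem and Section III prepares a summed form of RDP. Sections IV and V give the upper and lower bounds, and Section VI concludes. Proofs are collected in the Appendix.

## II. Problem Formulation

Consider the system and stage cost
$$x_{k+1}=Ax_k+Bu_k,\qquad l(x,u)=x^\top Qx+u^\top Ru,\qquad Q,R\succ0. \tag{1}$$
The HC-MPC problem is
$$\begin{aligned}V_{m,N}(x):=\min\ &\sum_{n=0}^{N-1}l(x_n,u_n)\\ \text{subject to }\ &x_0=x,\quad x_{n+1}=Ax_n+Bu_n,\quad u_n\in\mathcal U,\\ &x_n\in\mathcal X_1\ \ (1\le n\le m),\qquad x_n\in\mathcal X_2\ \ (m<n\le N).\end{aligned}\tag{2}$$
In the notation of [8], $m=N-\tilde N+1$. We allow $N=\infty$ and then omit the index $N$. The case $m=0$ is used only for analysis. We write $V^*$ for the infinite-horizon optimal cost with $\mathcal X_1$ enforced throughout. We omit the compact state domain of [8], since our question concerns uniformity in its size.

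**Assumption 1 (Safe set).** The set $\mathcal U$ is compact and convex. The safe set is $\mathcal X_1=\mathcal L+\mathcal K$, where $\mathcal L$ is a subspace and $\mathcal K$ is compact and convex. Both $\mathcal U$ and $\mathcal X_1$ contain the origin in their interiors. There is $\lambda\in(0,1)$ such that each $x\in\mathcal X_1$ admits $u\in\mathcal U$ with $Ax+Bu\in\lambda\mathcal X_1$.

Every closed convex set that is symmetric about the origin has the form $\mathcal L+\mathcal K$. The last condition is control invariance with a margin. Since $\mathcal U$ is bounded, it implies $A\mathcal L\subseteq\mathcal L$.

**Assumption 2 (Null controllability).** The pair $(A,B)$ is stabilizable, and the eigenvalues of $A|_{\mathcal L}$ have modulus at most one.

Under Assumption 1, this condition is necessary for any controller to steer all of $\mathcal X_1$ safely to the origin, because the $\mathcal L$-component of a safe trajectory is driven by a bounded signal. Both assumptions hold throughout. The tail set is closed and convex, need not be invariant, and satisfies
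$$\mathcal X_1\subseteq\mathcal X_2\subseteq\beta\mathcal X_1. \tag{3}$$

Let $x^\top Px$ and $u=Kx$ be the value and feedback of the unconstrained linear quadratic regulator (LQR). Fix a small ellipsoid $\Omega=\{x:x^\top Px\le\text{const}\}$ with $\Omega\subset\operatorname{int}\mathcal X_1$ and $K\Omega\subset\operatorname{int}\mathcal U$. On $\Omega$ we have $V_m(x)=V^*(x)=x^\top Px$.

**Lemma 1.** For $x\in\mathcal X_1$, $V^*(x)$ is finite and (2) has a unique minimizer. For $N=\infty$, this minimizer admits multipliers with $p_n\to0$ and
$$p_n=A^\top p_{n+1}+2Qx_n+s_n,\qquad 0=B^\top p_{n+1}+2Ru_n+\nu_n. \tag{4}$$
Here $s_0=0$, $s_n$ lies in the normal cone of the $n$th state constraint at $x_n$, and $\nu_n$ lies in the normal cone of $\mathcal U$ at $u_n$. Both vanish for large $n$.

For $m\ge1$, let $\mu_{m,N}(x)$ be the first optimal input. The closed loop stays in $\mathcal X_1$, and its cost is
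$$J_{m,N}(x_0)=\sum_{k=0}^\infty l(x_k,\mu_{m,N}(x_k))\ \ge\ V^*(x_0).$$

## III. A Summed Form of Relaxed Dynamic Programming

### A. The value-function difference

For $N=\infty$, the principle of optimality gives, along the closed loop,
$$V_m(x_{k+1})-V_m(x_k)=-l(x_k,\mu_m(x_k))+d_m(x_{k+1}),\qquad d_m:=V_m-V_{m-1}\ge0. \tag{5}$$
As in [8], the quantity to estimate is the cost $d_m$ of tightening one constraint. RDP bounds it by a fraction of the current stage cost. Section V shows that this can be impossible. We instead use a larger state measure, which the stage cost dominates after summation. This is in the spirit of cost detectability [1], [4], but our measure need not dominate the value function.

### B. A weighted state measure

Let $\Pi$ be the orthogonal projector onto $\mathcal L^\perp$, and set $z=\Pi x$. Expand $x-z$ in a complex Jordan basis of $A|_{\mathcal L}$. Let $\eta$ collect the coordinates of the eigenvalues inside the unit circle, and let $\xi^j\in\mathbb C^{r_j}$ be those of the $j$th block on the circle. After scaling the basis,
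$$\xi^j(n+1)=\zeta_j(I+S)\xi^j(n)+f^j(n),\qquad |\zeta_j|=1, \tag{6}$$
where $S\xi=(0,\xi_1,\dots,\xi_{r_j-1})$ and $f^j(n)$ is linear in $(z_n,u_n)$.

Call a trajectory *admissible* if $x_n\in2\mathcal X_1$ and $u_n\in\mathcal U$ for all $n$. Along admissible trajectories, $z$ and $f^j$ are uniformly bounded. Define
$$\tau(\xi)=\max_i|\xi_i|^{1/i},\qquad \Lambda(x)=|x|^2+\sum_j\tau(\xi^j)^{2r_j}.$$
Informally, $\tau(\xi^j)$ is the time needed to settle block $j$, and $\Lambda$ is the size of the stage cost during that time.

Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $A,B,Q,R,\mathcal U,\mathcal X_1$ and may change from line to line.

**Lemma 2.** Let $S$ be any matrix with $S^r=0$, let $|\zeta|=1$, and let $\xi(n+1)=\zeta(I+S)\xi(n)+f(n)$. There is $C$, depending only on $S$ and $r$, such that for all integers $t\ge1$ and $0\le i<r$,
$$t^i|S^i\xi(n)|\le C\Big(\frac1t\sum_{k=n}^{n+t-1}|\xi(k)|+t^{r-1}\sum_{k=n}^{n+t-1}|f(k)|\Big).$$

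**Lemma 3.** Every admissible trajectory satisfies $\sum_{n\ge0}\Lambda(x_n)\le C\sum_{n\ge0}l(x_n,u_n)$.

These two lemmas are discrete versions of the Landau–Kolmogorov and Gagliardo–Nirenberg inequalities. The route through the maximal function is known from [14].

## IV. Closed-Loop Performance Upper Bound

### A. The cost of tightening one constraint

**Lemma 4.** Let (3) hold with $\beta\le2$. For every $m\ge1$ and $x\in\mathcal X_1$, the multipliers of Lemma 1 satisfy
$$\sup_{n\ge0}\big(|x_n|^2+|p_n|+|s_n|+|\nu_n|\big)\le C\,(1+\Lambda(x)).$$

This is the main estimate. Its difficulty is that blocks of different sizes evolve on different time scales while sharing the same constraints. The proof removes one time scale at a time, starting from the slowest.

**Lemma 5.** Under the hypotheses of Lemma 4, $d_m(x)\le C(\beta-1)\Lambda(x)$.

### B. Dependence of $\alpha$ on the tail set

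**Theorem 1.** Let Assumptions 1 and 2 hold and $N=\infty$. There is $\gamma\ge1$, depending only on $A,B,Q,R,\mathcal U,\mathcal X_1$, with the following property. If the closed convex set $\mathcal X_2$ satisfies (3) and
$$\alpha:=1-\gamma(\beta-1)>0,$$
then, for every $m\ge1$ and $x_0\in\mathcal X_1$,
$$\alpha J_m(x_0)\le V_m(x_0)\le V^*(x_0). \tag{7}$$
The origin is asymptotically stable and attracts all of $\mathcal X_1$.

In particular, the exact safe set need only be imposed on the next state. A fixed polyhedral outer approximation of sufficient accuracy can be used for all later predictions, however distant the initial state. The prediction horizon may also be finite.

**Theorem 2.** Let the plant and sets be as in Theorem 1, and let $0<\alpha'<\alpha$. There is $\kappa$, depending only on the data listed there and on $\alpha,\alpha'$, such that
$$\alpha'J_{m,N}(x_0)\le V^*(x_0)$$
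whenever $x_0\in\mathcal X_1$, $N\ge\kappa(1+V^*(x_0))$ and $1\le m<N$.

## V. Closed-Loop Performance Lower Bound

Consider a chain of $r$ integrators behind an actuator state, with $x=(z,\xi)\in\mathbb R\times\mathbb R^r$:
$$z^+=u,\qquad \xi_1^+=\xi_1+z,\qquad \xi_i^+=\xi_i+\xi_{i-1}\quad(2\le i\le r). \tag{8}$$
The position is $y=\xi_r$, and $z$ is its $r$th difference. Take arbitrary $Q,R\succ0$ and
$$\mathcal U=[-\bar u,\bar u],\qquad \mathcal X_1=\{|z|\le1\},\qquad \mathcal X_2=\{|z|\le\beta\},$$
where $1\le\bar u<\infty$ and $1\le\beta\le\infty$. For $r=3$ the safe set is a jerk limit. The choice $\beta=\infty$ gives the partially constrained scheme of [7].

Assumptions 1 and 2 hold. Problem (2) depends on $\beta$ and $\bar u$ only through
$$b=\min\{\beta,\bar u\}:$$
its first $m$ inputs are bounded by $1$ and the later ones by $b$. Let $x^L=(0,\dots,0,L)$ be the state at rest at distance $L$. From here on, constants for (8) depend only on $r,Q,R$ unless stated otherwise.

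### A. Limits of RDP certificates

Let $W(x)$ be the infinite-horizon optimal cost of (8) under $|u_n|\le1$ alone. It is convex and even. It equals $V^*$ on $\mathcal X_1$, and the cost of the tail is $b^2W(x/b)$.

**Lemma 6.** If $T\ge1$, $|z|\le T$ and $\tau(\xi)\le T$, then $W(x)\le CT^{2r+1}$, and each subgradient $g=(g_z,g_1,\dots,g_r)\in\partial W(x)$ satisfies
$$|g_i|\le CT^{2r+1-i},\qquad |g_z-g_1|\le CT^{2r-1}. \tag{9}$$
If $|z|\le1$ and $\tau(\xi)$ is sufficiently large, then $W(x)\ge c\,\tau(\xi)^{2r+1}$.

Thus $V^*(x^L)$ has order $L^{2+1/r}$, while $l(x^L,0)$ has order $L^2$. Cost controllability therefore fails on $\mathcal X_1$.

**Proposition 1.** For (8), let $b>1$, $m\ge1$ and $N=\infty$.

1. If $\alpha>0$ and $\alpha J_m\le V_m$ on $\mathcal X_1$, then $\alpha\le b^{-1/r}$.
2. If $r\ge2$, there is no real $\alpha$ for which $V_m(x)\ge V_m(Ax+B\mu_m(x))+\alpha\,l(x,\mu_m(x))$ holds on $\mathcal X_1$.

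By the first statement, the loss of order $\beta-1$ in the first inequality of (7) is unavoidable and does not decay with $m$. By the second, Theorem 1 covers closed loops whose value function is not a Lyapunov function.

### B. Stability under a loose tail set

**Theorem 3.** For (8) with $r\ge3$, there are $b_1,c_1,c_2>0$, depending only on $r,Q,R$, such that the following hold for $L\ge1$.

1. If $b\ge b_1$ and $1\le m\le c_1(L/b)^{1/r}$, the closed loop from $x^L$ with $N=\infty$ is unbounded. Moreover, $J_{m,N}(x^L)\to\infty$ as $N\to\infty$.
2. If $m\ge c_2L^{1/r}$, then $J_m(x^L)=V^*(x^L)$ for every $b\ge1$.

Let $m^*(L)$ be the least $m\ge1$ with $J_m(x^L)<\infty$. Applying Theorem 1 with $\bar u=2$ gives $b_0>1$ such that, for $r\ge3$,
$$m^*(L)=1\quad\text{if }b<b_0,\qquad\qquad m^*(L)=\Theta(L^{1/r})\quad\text{for fixed }b\ge b_1.$$
This answers the question of Section I. With a strong actuator, $\bar u\ge b_1$, and no tail set, every fixed constraint horizon leads to divergence from some state at rest. With a sufficiently tight tail set, a constraint horizon of one suffices.

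## VI. Conclusion

For linear quadratic problems under Assumptions 1 and 2, HC-MPC with a long prediction horizon tolerates a fixed relative enlargement of the tail set, uniformly in the initial state and the constraint horizon. For three or more integrators, no fixed constraint horizon compensates for a large enlargement. The constants $\gamma$ and $b_1$ come from arguments by contradiction. Computing them, and deciding whether a single threshold separates the two regimes, remain open.

## Appendix

### A. Well-Posedness and Interpolation Proofs

**Proof of Lemma 1.** We use the following result of [10]. If a discrete-time pair is stabilizable and all its eigenvalues have modulus at most one, every state can be steered asymptotically to the origin under an arbitrarily small input bound.

By scaling the contractivity condition, we can safely reach $\lambda^n\mathcal X_1$ and so make $z$ arbitrarily small. The quotient system $z^+=\Pi Az+\Pi Bu$ is stabilizable. Take a stabilizing gain $K_z$ and put $u=K_zz+v$. The block triangular matrix $A+BK_z\Pi$ has its eigenvalues in the closed unit disk. Hence a small input $v$ steers $x$ to the origin, while $z$ and $u$ stay small enough to satisfy the constraints. Switching to the LQR in $\Omega$ gives $V^*(x)<\infty$.

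The cost in (2) is lower semicontinuous and strongly convex in $u\in\ell^2$, and the feasible set is closed and convex. A unique minimizer therefore exists.

For $N=\infty$, choose $n_0\ge1$ with $x_{n_0}\in\operatorname{int}\Omega$. The plan follows the LQR from $n_0$ on. Its first $n_0$ inputs solve, locally and hence globally, the finite convex problem with terminal cost $x^\top Px$. This problem has a feasible plan whose predicted states lie in $\lambda\mathcal X_1\subset\operatorname{int}\mathcal X_1$, so multipliers exist. Extend them by $p_n=2Px_n$ and $s_n=\nu_n=0$ for $n\ge n_0$. ∎

**Proof of Lemma 2.** Take $n=0$. The case $t<r$ is immediate, so let $t\ge r$. The sequence $\psi(k)=(I+S)^k\xi(0)$ is a polynomial of degree less than $r$. Variation of constants gives
$$|\psi(k)|\le|\xi(k)|+Ct^{r-1}\sum_{j<t}|f(j)|,\qquad 0\le k<t.$$
Also, $\max_{[0,t]}|\psi|\le Ct^{-1}\sum_{k<t}|\psi(k)|$ uniformly in $t\ge r$. Indeed, after rescaling to $[0,1]$, these averages are norms on a fixed finite-dimensional space and converge to the $L^1$ norm. Finally, $S^i\xi(0)$ is the $i$th difference of $\psi$ at $0$. Markov's inequality bounds it by $Ct^{-i}\max_{[0,t]}|\psi|$. ∎

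**Proof of Lemma 3.** Consider a block of size $r$ and a small constant $\theta\le1/2$. Suppose $\tau(\xi(n))\ge T\ge1/\theta$, and put $t=\lceil\theta T\rceil\le2\theta T$. Some $i$ has $|\xi_i(n)|\ge T^i$. Since the forcing in (6) is bounded, Lemma 2 gives
$$t^{r-1}T\le t^{r-i}|S^{r-i}\xi(n)|\le\frac Ct\sum_{k=n}^{n+t-1}|\xi(k)|+Ct^r.$$
Fix $\theta$ so small that the last term is at most half of the left side. Then
$$\tau(\xi(n))\ge T\ge1/\theta\quad\Longrightarrow\quad\frac1t\sum_{k=n}^{n+t-1}|\xi(k)|\ge cT^r,\qquad t=\lceil\theta T\rceil. \tag{10}$$
If $\tau(\xi(n))<1/\theta$, then $\tau(\xi(n))^r\le C|\xi(n)|$ directly. In both cases, $\tau(\xi(n))^r$ is at most a constant times the maximal function of $|\xi|$ at $n$. The Hardy–Littlewood inequality on $\ell^2$ gives $\sum_n\tau(\xi(n))^{2r}\le C\sum_n|\xi(n)|^2$. Sum over the blocks. ∎

### B. Upper-Bound Proofs

**Proof of Lemma 4.** Let $M$ be the supremum in the statement, which is finite by Lemma 1. If the claim fails, there is a sequence of instances $(x,m,\mathcal X_2)$ along which $M/(1+\Lambda(x))\to\infty$. All $o(\cdot)$ terms refer to this sequence and are uniform in $n$. We will derive $M=o(M)$.

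*Step 1: A fact about sequences.* Let $T\ge1$ be an integer, $a,e\ge0$, $F_n\to0$, and
$$0\le D_n\le F_n-F_{n+1}+a/T,\qquad H_n:=\sum_{k=n}^{n+T-1}D_k.$$
Suppose that $|F_n|\le e$ whenever $H_n\le a$. Then
$$\sup_nH_n\le2|F_0|+3a+2e. \tag{11}$$
To see this, note that $H_n\le F_n-F_{n+T}+a$. A negative infimum of $F$ is attained at some $n$. There $H_n\le a$, so $F_n\ge-e$. A positive supremum is also attained at some $n$. If $n<T$, then $F_n\le F_0+a$. Otherwise $H_{n-T}\le a$, so $F_n\le F_{n-T}+a\le e+a$. Thus $\sup_n|F_n|\le|F_0|+a+e$, which gives (11).

*Step 2: Preliminary estimates.* The state constraint sets contain $\mathcal L$, so $s_n\perp\mathcal L$. All constraint sets contain a fixed ball around the origin, so $s_n^\top x_n\ge c|s_n|$ and $\nu_n^\top u_n\ge c|\nu_n|$. Put
$$D_n=|x_n|^2+|s_n|+|\nu_n|,\qquad E_n=p_n^\top x_n.$$
By (4),
$$E_n-E_{n+1}=2l(x_n,u_n)+s_n^\top x_n+\nu_n^\top u_n\ge cD_n. \tag{12}$$
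Equations (4) also give $p_n=(A+BK)^\top p_{n+1}+2Qx_n+s_n+K^\top(2Ru_n+\nu_n)$. Hence, for a fixed $\rho<1$,
$$|p_n|\le C\sum_{i\ge0}\rho^i\big(|s_{n+i}|+|\nu_{n+i}|\big)+C\sqrt M. \tag{13}$$

Let $\pi^j_i(n)=p_n^\top v^j_i$, where $v^j_i$ are the basis vectors of block $j$. Define $\pi^0$ in the same way for $\eta$. Then $E_n=p_n^\top z_n+\pi^0(n)^\top\eta(n)+\sum_j\pi^j(n)^\top\xi^j(n)$. Because $s_n\perp\mathcal L$,
$$\pi^j(n)=\zeta_j(I+S^\top)\pi^j(n+1)+h^j(n),\qquad|h^j(n)|\le C|x_n|. \tag{14}$$
The corresponding recursions for the stable part give
$$|\eta(n)|\le C(1+|x|)=o(\sqrt M),\qquad|\pi^0(n)|\le C\sqrt M. \tag{15}$$

Solve (14) for $\pi^j(n+1)$ and apply Lemma 2 with the nilpotent matrix $S'=-S^\top(I+S^\top)^{-1}$. Since $|\pi_i|\le C|(S')^{i-1}\pi|$, we obtain
$$t^{i-1}|\pi^j_i(n)|\le C\Big(\frac1t\sum_{k=n}^{n+t-1}|p_k|+t^{r_j-1}\sum_{k=n}^{n+t-1}|x_k|\Big). \tag{16}$$
Take $t=T_j:=\lceil M^{1/(2r_j)}\rceil$ in (16), and also in Lemma 2 applied to (6). This yields
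$$|\pi^j_i(n)|\le CMT_j^{1-i},\qquad|\xi^j_i(n)|\le CT_j^i. \tag{17}$$
Thus $E^j_n:=\operatorname{Re}\,\pi^j(n)^\top\xi^j(n)$ is $O(MT_j)$.

*Step 3: Induction over block sizes.* Call block $j$ *negligible* if $|\xi^j(n)|^2+|\pi^j(n)|=o(M)$. For such a block, (6) and (14) give
$$E^j_n-E^j_{n+1}=\operatorname{Re}\big(h^j(n)^\top\xi^j(n)-\pi^j(n+1)^\top f^j(n)\big)=o(M).$$
Assume that all blocks of size less than $r$ are negligible, which is vacuous for $r=1$. Set
$$T=\lceil M^{1/(2r)}\rceil,\qquad F_n=E_n-\sum_{r_j<r}E^j_n.$$
By (12), $cD_n\le F_n-F_{n+1}+o(M)$. We apply Step 1 to $F/c$, with $a=o(MT)$.

The terms of $F_n$ involving $z$ and $\eta$ are $O(M)$. Blocks of size greater than $r$ contribute $O(MT_j)$. All these terms are $o(MT)$, so only blocks of size $r$ need attention. For these, $\tau(\xi^j(0))=o(T)$ because $\Lambda(x)=o(M)$. By (17), $F_0=o(MT)$.

Next, consider indices $n$ with $H_n=o(MT)$. By (13) and the Cauchy–Schwarz inequality,
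$$\sum_{k=n}^{n+T-1}|p_k|\le C\big(H_n+M+T\sqrt M\big)=o(MT),\qquad\sum_{k=n}^{n+T-1}|x_k|=o(T\sqrt M). \tag{18}$$
For blocks of size $r$, (16) now gives $|\pi^j_i(n)|=o(MT^{1-i})$. With (17), this implies $F_n=o(MT)$. We may therefore take $e=o(MT)$ in Step 1.

By (11), $H_n=o(MT)$ for every $n$. So (18) holds for every $n$, and $|\pi^j(n)|=o(M)$ whenever $r_j=r$. For any fixed $\varepsilon\in(0,1)$, Lemma 2 with $t=\lceil\varepsilon T\rceil$ and (18) give
$$|\xi^j(n)|\le o(\sqrt M)+C\varepsilon^r\sqrt M.$$
Since $\varepsilon$ is arbitrary, the blocks of size $r$ are negligible. By induction, all blocks are.

*Step 4: The bounded coordinates.* By Step 3 and (15), $|x_n|^2=o(M)$ and $|(I-\Pi)p_n|=o(M)$.

Slightly shrinking the inputs in Assumption 1 and increasing $\lambda<1$, we obtain a trajectory with $\hat x_0=x$, $\hat u_n\in\lambda\mathcal U$ and $\hat x_{n+1}\in\lambda\mathcal X_1$. The vectors $\delta_n=\Pi(x_n-\hat x_n)$ are uniformly bounded. So are the vectors $A\delta_n+B(u_n-\hat u_n)-\delta_{n+1}$, which lie in $\mathcal L$.

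Now set $F_n=p_n^\top\delta_n$. Then $F_0=0$, $F_n\to0$, and (4) gives
$$\begin{aligned}F_n-F_{n+1}&=s_n^\top(x_n-\hat x_n)+\nu_n^\top(u_n-\hat u_n)+o(M)\\&\ge(1-\lambda)(s_n^\top x_n+\nu_n^\top u_n)-o(M)\ \ge\ cD_n-o(M).\end{aligned}$$
Let $T\to\infty$ so slowly that $T$ times the last error is still $o(M)$. By (13),
$$|p_n|\le C\big(H_n+\rho^TM+\sqrt M\big).$$
Thus Step 1 applies with $a=o(M)$ and $e=o(M)$. It gives $H_n=o(M)$ for all $n$, and hence $D_n+|p_n|=o(M)$. This is the contradiction $M=o(M)$. ∎

**Proof of Lemma 5.** Let $(x_n,u_n)$ be optimal for $V_m(x)$, with multipliers (4), and let $(x'_n,u'_n)$ be optimal for $V_{m-1}(x)$. By convexity of $l$ and summation by parts,
$$V_{m-1}(x)-V_m(x)\ge-\sum_n\big[s_n^\top(x'_n-x_n)+\nu_n^\top(u'_n-u_n)\big]\ge-s_m^\top(x'_m-x_m).$$
The last step holds because the two problems differ only in the constraint at $n=m$. Since $x'_m/\beta\in\mathcal X_1$ and $s_m\perp\mathcal L$,
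$$d_m(x)\le(\beta-1)s_m^\top x_m\le C(\beta-1)|s_m|\le C(\beta-1)(1+\Lambda(x)).$$
Finally, $d_m=0$ on $\Omega$, and $1\le C\Lambda$ outside $\Omega$. ∎

**Proof of Theorem 1.** We take $\gamma\ge1$, so that $\alpha>0$ implies $\beta<2$. Along the closed loop, define
$$\Sigma_k=\sum_{i<k}l(x_i,u_i)+V_m(x_k)<\infty.$$
This is the cost of an admissible trajectory: the closed loop up to time $k$, followed by the optimal plan for $V_m(x_k)$. Lemmas 5 and 3 therefore provide $\gamma$ with
$$\sum_{i=1}^kd_m(x_i)\le\gamma(\beta-1)\Sigma_k. \tag{19}$$
Summing (5) gives $\Sigma_k\le V_m(x_0)+(1-\alpha)\Sigma_k$, and (7) follows as $k\to\infty$. Finite cost implies $x_k\to0$. For $x_0\in\Omega$, (7) gives $x_k^\top Qx_k\le x_0^\top Px_0/\alpha$, which proves stability. ∎

**Proof of Theorem 2.** Suppose $x\in\mathcal X_1$ and $V_{m-1,N-1}(x)\le\bar V$. Considering $x\in\Omega$ and $x\notin\Omega$ separately gives $V_{m-1,N-1}(x)\le C(1+\bar V)|x|^2$. Some stage of the optimal plan costs at most $V_{m-1,N-1}(x)/(N-1)$. If $N-1\ge C\bar V$, its state lies in $\Omega$. Switching to the LQR there shows that
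$$V_{m-1}(x)\le V_{m-1,N-1}(x)+\varepsilon\,x^\top Qx,\qquad\varepsilon=\frac{C(1+\bar V)}{N-1}. \tag{20}$$
This estimate does not use any bound on $\beta$.

Take $\bar V=V^*(x_0)/\alpha'$, and choose $\kappa$ so that (20) applies with $\varepsilon\le\alpha-\alpha'$. Define $\Sigma_k$ as above, now along the closed loop of $\mu_{m,N}$. Inequality (19) still holds, and $\Sigma_0\le\bar V$.

Suppose $\Sigma_i\le\bar V$ for all $i<k$. For these $i$,
$$l(x_i,u_i)+V_{m-1,N-1}(x_{i+1})=V_{m,N}(x_i)\le V_m(x_i)\le\bar V.$$
By (20), $\Sigma_{i+1}-\Sigma_i\le d_m(x_{i+1})+\varepsilon x_{i+1}^\top Qx_{i+1}$. Summing and using (19),
$$\Sigma_k\le V^*(x_0)+(1-\alpha+\varepsilon)\Sigma_k.$$
Hence $\Sigma_k\le\bar V$, and the claim follows by induction. ∎

### C. Lower-Bound Proofs

For (8), choose $\Omega$ so that $|z|<1$ and $|Kx|<1$ on it. We use (10) only on windows where $|z|\le1$. Neither $\Omega$ nor the constants in (10) then depend on $b$.

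**Proof of Lemma 6.** After one step with $u=0$, we have $z=0$ and $\tau(\xi)\le2T$. Let $\psi(n)$ be the subsequent free response of $y$, and let $\Delta$ be the forward difference. Then $\Delta^r\psi=0$. For $t\ge T$,
$$|\Delta^i\psi(n)|\le CTt^{r-1-i}\qquad(0\le i<r,\ 0\le n\le3t).$$
Fix a smooth function $\chi$ equal to $1$ on $[0,1]$ and to $0$ on $[2,\infty)$. For $t\ge r$, the sequence $y(n)=\chi(n/t)\psi(n)$ defines a trajectory of (8) with the same initial state. Leibniz's rule gives $|\Delta^ry|\le CT/t$.

Take $t$ to be a large fixed multiple of $T$. The inputs are then bounded by one, the states are $O(T^r)$, and the origin is reached in $O(T)$ steps. So $W(x)\le CT^{2r+1}$.

Since $W\ge0$, the subgradient inequality at the points obtained by changing $\xi_i$ by $\pm T^i$ gives the first bound in (9). The vector $v=(1,-1,1,\dots)$ satisfies $Av=0$, and $W(x)-x^\top Qx$ depends only on $Ax$. Therefore $g^\top v=2x^\top Qv=O(T^r)$, which gives the second bound.

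The lower bound on $W$ follows from (10) and the Cauchy–Schwarz inequality. ∎

**Proof of Proposition 1.** Here $m$ and $b$ are fixed, and constants may depend on them.

1\) By Lemma 6, $\phi(L)=L^{-2-1/r}W(x^L)$ is bounded above and away from zero for large $L$. Hence $\limsup_{L\to\infty}\phi(L)/\phi(L/b)\ge1$. Resting for $m$ steps gives
$$V_m(x^L)\le CL^2+b^2W(x^{L/b})=(1+o(1))\,b^{-1/r}\phi(L/b)L^{2+1/r}.$$
Since $J_m\ge W$, we get $\limsup_{L\to\infty}J_m(x^L)/V_m(x^L)\ge b^{1/r}$.

2\) Take $x=(0,T,0,\dots,0)$ with $T\to\infty$, and let $x^+$ be its closed-loop successor. In the optimal plan for $V_m(x^+)$, decrease $u_{m-1}$ by $b-1$. This is allowed in $V_{m-1}(x^+)$. It changes the first $m$ stage costs by $O(1)$ and lowers only the $z$-coordinate of the $m$th state.

Write the modified $m$th state as $b\bar x$. Then $|\bar z|\le1$, $\bar\xi_1=T/b+O(1)$, and $\bar\xi_i=O(T)$ for $i\ge2$. For $g\in\partial W(\bar x)$, Lemma 6 gives
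$$cT^{2r+1}\le W(\bar x)\le g^\top\bar x=g_1T/b+O(T^{2r}).$$
By (9), $g_z\ge cT^{2r}$. The subgradient inequality now yields
$$d_m(x^+)\ge b(b-1)g_z-O(1)\ge cT^{2r}.$$
Since $l(x,\mu_m(x))=O(T^2)$ and $r\ge2$, the claim follows from (5). ∎

**Proof of Theorem 3.** Steps 1–4 prove the first statement, and Step 5 proves the second.

*Step 1: The subgradient near rest.* For small $\varepsilon>0$, consider the convex set
$$\mathcal R=\{x:\ |z|\le1,\ y\ge\varepsilon^{-r},\ |\xi_i|\le\varepsilon y^{i/r}\text{ for }i<r\}.$$
Let $x\in\mathcal R$ and $g\in\partial W(x)$. Let $u$ and $x^+$ be the first optimal input and state for $W(x)$. Bellman's equation and (9), with $T=y^{1/r}$, give
$$\begin{aligned}cy^2\le W(x)-W(x^+)&\le g^\top(x-x^+)\\&=-g_zu+(g_z-g_1)z-\sum_{i\ge2}g_i\xi_{i-1}\le|g_z|+C\varepsilon y^2.\end{aligned}$$
Fix $\varepsilon$ so small that $|g_z|\ge cy^2/2$. The map $\partial W$ is upper semicontinuous with nonempty convex values, and $\mathcal R$ is connected. So $g_z$ has a single sign $\sigma\in\{-1,1\}$ throughout $\mathcal R$. We will not need to determine it.

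*Step 2: The controller acts as a relay.* Fix $\Gamma\ge1$ and let $b\ge b_1:=(4\Gamma/\varepsilon)^r$. Put $Y=C_\Gamma bm^r$, where $C_\Gamma\ge1$ is large and depends only on $\Gamma,r,Q,R$. We claim that, on $\mathcal X_1$, the input $u=\mu_m(x)$ obeys
$$u=-\sigma\operatorname{sign}y\qquad\text{whenever }|y|\ge Y\text{ and }|\xi_i|\le\Gamma|y|^{i/r}\text{ for all }i<r. \tag{21}$$

By symmetry, take $y>0$. Under any inputs in $[-1,1]$, the coordinate $\xi_i$ changes by at most $C\Gamma my^{(i-1)/r}$ during the first $m$ steps. For large $C_\Gamma$ and $n\le m$, it follows that
$$y/2\le y(n)\le2y,\qquad|\xi_i(n)|\le2\Gamma y^{i/r},\qquad|x_n|\le Cy.$$
Put $\bar T=(y(m)/b)^{1/r}$. Then $\bar T^r\ge C_\Gamma m^r/2$, and $|\xi_i(m)|/b\le4\Gamma b^{-1/r}\bar T^i$ for $i<r$. Thus $x_m/b\in\mathcal R$.

The first $m$ inputs minimize $\sum_{n<m}l(x_n,u_n)+b^2W(x_m/b)$ over $[-1,1]^m$. The derivative $\partial x_n/\partial u_0$ is the unit vector in the $z$-direction for $n=1$. For $n\ge2$ its $z$-component is zero and its $\xi_i$-component is $\binom{n-2}{i-1}$. By (9), every subderivative of the objective with respect to $u_0$ therefore has the form
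$$b\big[g_z+O(m\bar T^{2r-1})+O(m^r\bar T^r)\big],\qquad\text{with }\ \sigma g_z\ge c\bar T^{2r}.$$
For large $C_\Gamma$ this has sign $\sigma$ on the whole cube, which proves (21).

*Step 3: The relay diverges.* We show that, for a suitable $\Gamma$ depending only on $r$, any trajectory with $|u|\le1$ that obeys (21) and starts at $x^L$ with $L\ge(2\Gamma)^rY$ is unbounded. This gives the divergence claim with $c_1=1/(2\Gamma C_\Gamma^{1/r})$.

If $\sigma=-1$, the input $u\equiv1$ gives $\xi_i(k)=\binom{k-1}{i}$ for $i<r$ and $y(k)=L+\binom{k-1}{r}$, for $k\ge1$. For large $\Gamma$ these states all satisfy the conditions in (21). So this is the trajectory, and it diverges.

Let $\sigma=1$. We claim that the following holds for all large $\Gamma$. If at some time $\xi\ge0$ componentwise and $T:=\tau(\xi)\ge\Gamma Y^{1/r}$, then a later state satisfies
$$\xi'\le0,\qquad|\xi'_1|\ge\max\{\tfrac32\xi_1,\tfrac12T\}. \tag{22}$$

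Otherwise there are counterexamples with $\Gamma\to\infty$. Along them, $T\to\infty$ and $Y/T^r\to0$. Shift the starting time to zero, interpolate linearly, and rescale to $T^{-i}\xi_i(Tt)$. By the Arzelà–Ascoli theorem, a subsequence converges locally uniformly to a solution of
$$\dot{\bar\xi}_1=w,\qquad\dot{\bar\xi}_i=\bar\xi_{i-1},\qquad|w|\le1,$$
with $\bar\xi(0)\ge0$ and $\tau(\bar\xi(0))=1$. By (21), $w=-1$ almost everywhere on $\{\bar\xi_r>0\}$.

The solution for $w\equiv-1$ is
$$\psi_i(t)=\sum_{j\le i}\bar\xi_j(0)\frac{t^{i-j}}{(i-j)!}-\frac{t^i}{i!}.$$
The function $\psi_r(t)/t^r$ decreases strictly from $+\infty$ and has one positive zero $t_*$. Since $w\ge-1$, we have $\bar\xi_r\ge\psi_r>0$ on $(0,t_*)$. Hence $\bar\xi=\psi$ on $[0,t_*]$.

The numbers $a_j=\bar\xi_j(0)\,t_*^{-j}\,r!/(r-j)!$ are nonnegative and sum to one. This implies $t_*\ge1$ and $t_*\ge r\bar\xi_1(0)$. For $i<r$ it also implies
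$$\frac{i!}{t_*^i}\psi_i(t_*)=\sum_{j\le i}a_j\prod_{k=0}^{j-1}\frac{i-k}{r-k}-1\le\frac ir-1<0.$$
Because $r\ge3$,
$$-\psi_1(t_*)=t_*-\bar\xi_1(0)\ge\max\{2\bar\xi_1(0),\tfrac23\}.$$
Just after $t_*$, the position $\bar\xi_r$ is negative as well, and the rescaled inequalities (22) all hold strictly. They then hold for late members of the subsequence, which is a contradiction.

Apply (22) first at $x^L$, obtaining $|\xi'_1|\ge\Gamma Y^{1/r}$. By symmetry it can be applied again indefinitely, with alternating signs. Each further application multiplies $|\xi_1|$ by at least $3/2$.

*Step 4: Finite prediction horizons.* Suppose $J_{m,N}(x^L)$ stays bounded along a sequence $N\to\infty$. The closed-loop states are then uniformly bounded, and along a subsequence the trajectories converge at every time. Since $W$ is bounded on bounded sets, (20) gives
$$l(x_k,u_k)+V_{m-1}(x_{k+1})\le V_m(x_k)+o(1).$$
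For (8), $V_m$ and $V_{m-1}$ are finite convex functions on $\mathbb R^{r+1}$, hence continuous. The limit is therefore the closed loop for $N=\infty$. Its cost is finite by Fatou's lemma, contradicting Step 3.

*Step 5: A sufficient horizon.* We show that the optimal plan for $V_m(x^L)$ enters $\Omega$ before step $m$, as in the classical finite-determination argument [15].

At a step $n\le m$, the remaining cost of this plan is at most $W(x_n)$. Suppose $\tau(\xi(n))\le2T$ with $T\ge1/\theta$. The remaining cost is then at most $CT^{2r+1}$. By (10), each window of $\lceil\theta T\rceil$ steps that ends before step $m$ and starts with $\tau\ge T$ costs at least $cT^{2r+1}$. So $\tau$ falls below $T$ within $CT$ steps, provided these steps precede $m$.

Repeated halving gives $\tau\le2/\theta$ within $CL^{1/r}$ steps. The remaining cost is then bounded by a constant, so the plan enters $\Omega$ within a bounded number of further steps. For large $c_2$, all of this happens before step $m$.

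The plan then follows the LQR and lies in $\mathcal X_1$ throughout, so it is optimal for $V^*$. At its next state, $V^*=V_{m-1}\le V_m\le V^*$. By uniqueness, the new optimal plan is the shifted one. Induction gives $J_m(x^L)=V^*(x^L)$. ∎
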